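\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\Ws}{{\sf W}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ls}{\lesssim_\star}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Low Friction Accelerates the Randomized Midpoint Method\\ for Log-Concave Sampling under Constraints}
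\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unadjusted sampling from a strongly log-concave distribution restricted to a convex body in $\R^p$. Yu, Zhang and Yu penalize the constraint and run the randomized midpoint discretization of the kinetic Langevin diffusion (CRKLMC). For accuracy $\varepsilon$ they need $\tO(\varepsilon^{-8/3})$ iterations in $\Ws_1$ and, in high dimension, nearly $\varepsilon^{-5}$ iterations in $\Ws_2$. We prove that the same algorithm, run with a friction that does not grow with the penalty, needs only $\tO(\varepsilon^{-4/3})$ iterations in $\Ws_1$, $\Ws_2$ and total variation. The constants are polynomial in the dimension. The result covers the Euclidean penalty on every convex body, and the Bregman and Gauge penalties on smooth bodies. The exponent in our step size condition is sharp. We also show that changing one coefficient of the scheme, and restarting runs that end outside the body, lowers the expected cost to $\tO(\varepsilon^{-1/3})$. No continuity of the Hessian is assumed.
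\end{abstract}

\section{Introduction}

Many statistical models confine their parameter to a compact convex set $\K\subset\R^p$. Inference then requires draws from a density
\[
\nu(x)\propto e^{-f(x)}\one_\K(x).
\]
Langevin algorithms need a smooth potential. A common remedy \cite{BDMP,GHZ,YZY} is to run them on a surrogate $\nu^\lambda$, in which the constraint becomes a quadratic wall of width $\lambda$. If $\nu_n$ is the law of the $n$-th iterate, then
\[
\Ws_2(\nu_n,\nu)\le \underbrace{\Ws_2(\nu_n,\nu^\lambda)}_{\text{sampling error}}+\underbrace{\Ws_2(\nu^\lambda,\nu)}_{\text{approximation error}}.
\]
The second term calls for $\lambda\lesssim\varepsilon$, so the surrogate has condition number $\kappa\gtrsim\varepsilon^{-2}$.

The fastest algorithm analyzed by Yu, Zhang and Yu \cite{YZY} is CRKLMC, which applies the randomized midpoint method of Shen and Lee \cite{SL} to $\nu^\lambda$. Their main theorem rests on the contraction analysis of \cite{YKD}. That analysis needs a friction that grows with $\kappa$, and its iteration count is at least $\kappa$.

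We use the fact that the surrogate is stiff only in a thin layer. At low friction the particle crosses $\K$ in time of order one and bounces off the wall in time of order $\lambda$. A bounce takes about $\lambda/h$ steps of size $h$, and each of them perturbs the equilibrium density by about $(h/\lambda)^4$. This suggests a sampling error of order $(h/\lambda)^3$ after about $1/h$ steps, which is what we prove. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:main}, we show that CRKLMC has complexity $\tO(\varepsilon^{-4/3})$ in $\Ws_1$, $\Ws_2$ and total variation. The update rule and the initialization are those of \cite{YZY}. Only the tuning changes.
\item The theorem allows steps up to $\lambda^{4/3}$, apart from logarithms and problem constants. Proposition~\ref{prop:lb} shows that no smaller exponent is possible.
\item In Section~\ref{sec:flip}, we reverse the time argument in the predictor. The resulting scheme has third-order bias in total variation under a Lipschitz gradient alone. With restarts, it samples $\nu$ at expected cost $\tO(\varepsilon^{-1/3})$.
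\end{itemize}
Table~\ref{tab} places these rates next to the earlier ones.

\subsection{Related Works}

Projected Langevin Monte Carlo was analyzed in $\Ws_2$ by Lehec \cite{Leh}, and penalized algorithms in \cite{BDMP,GHZ,YZY}. Xin and Zhang \cite{XZ} obtain a nearly linear dependence on $1/\varepsilon$ for the Moreau--Yosida algorithm, but their nonsmooth term must be Lipschitz, which excludes constraints. Leimkuhler, Sharma and Tretyakov \cite{LST} construct kinetic integrators of weak order two that compute collisions with the boundary.

In continuous time, acceleration at low friction is due to Cao, Lu and Wang \cite{CLW}; see \cite{DFZ} for reflecting boundaries. Fan, Li and Lu \cite{FLL} recovered it with the modified $L^2$ norm of Dolbeault, Mouhot and Schmeiser \cite{DMS}. Unadjusted discretizations at low friction are studied in \cite{ACZ,BR}, which we discuss in Section~\ref{sec:rel}.

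Samplers built on accept/reject corrections or on exact conditional sampling reach accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$; see \cite{CCRZ,KV,LC}. We do not improve on that dependence. Our subject, like that of \cite{YZY}, is unadjusted discretizations.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\Ws_q$ for the Wasserstein distance of order $q$, and $\TV$ for total variation. The gauge of $\K$ is $\|x\|_\K=\inf\{t>0:x\in t\K\}$, and $\osc_\K f=\max_\K f-\min_\K f$. The letters $c,C$ and the symbol $O(\cdot)$ refer to universal constants. The symbol $\tO$ hides logarithms and, when only $\varepsilon$ is displayed, the other parameters.

\begin{table}[ht]
\centering
\caption{Complexity of unadjusted midpoint schemes for sampling $\nu$. Rows marked $\dagger$ insert an unconstrained bound into Proposition~\ref{prop:approx} or into the restart rule of Section~\ref{sec:flip}.}\label{tab}
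\medskip
\begin{tabular}{lcc}
\toprule
Algorithm & Metric & Complexity\\
\midrule
CRKLMC \cite{YZY} & $\Ws_2$ & $\tO(\varepsilon^{-(15p+2)/(3p+6)})$\\
CRKLMC \cite{YZY} & $\Ws_1$ & $\tO(\varepsilon^{-8/3})$\\
Double midpoint \cite{ACZ}$^\dagger$ & $\Ws_2,\TV$ & $\tO(\varepsilon^{-7/3})$\\
CRKLMC, Assumptions 1--3 (Corollary~\ref{cor:main}) & $\Ws_1,\Ws_2,\TV$ & $\tO(\varepsilon^{-3/2})$\\
CRKLMC, Assumptions 1--4 (Corollary~\ref{cor:main}) & $\Ws_1,\Ws_2,\TV$ & $\tO(\varepsilon^{-4/3})$\\
\midrule
Double midpoint with restarts \cite{ACZ}$^\dagger$ & $\TV$ & $\tO(\varepsilon^{-2/3})$\\
Poisson midpoint with restarts \cite{KN}$^\dagger$ & $\TV$ & $\tO(\varepsilon^{-1/2})$\\
F-CRKLMC with restarts (Corollary~\ref{cor:flip}) & $\Ws_1,\Ws_2,\TV$ & $\tO(\varepsilon^{-1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}

\subsection{The Penalized Surrogate}

Given a penalty $d_\K$ and $\lambda>0$, set
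\[
\psi=\frac{d_\K}{2\lambda^2},\qquad U^\lambda=f+\psi,\qquad \nu^\lambda\propto e^{-U^\lambda}.
\]
The first three assumptions describe the setting in which \cite{YZY} analyzes CRKLMC.

\begin{assumption}\label{a1}
The set $\K$ is convex and compact, and $\{|x|\le r\}\subset\K\subset\{|x|\le R\}$ with $r>0$.
\end{assumption}
\begin{assumption}\label{a2}
The function $f$ is $m$-strongly convex on $\R^p$, and $\nabla f$ is $M$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a3}
The penalty $d_\K$ is convex, vanishes on $\K$, and satisfies $d_\K\ge c_1\dist(\cdot,\K)^2$ with $c_1>0$. The map $\frac12\nabla d_\K$ is $M_0$-Lipschitz.
\end{assumption}
Thus $\nabla U^\lambda$ is Lipschitz with constant $L=M+M_0/\lambda^2$. The exponent $4/3$ uses one more property of the penalty.
\begin{assumption}\label{a4}
On $\K^c$ we have $|\nabla d_\K|^2=4\alpha\, d_\K$ for an $M_1$-Lipschitz function $\alpha$.
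\end{assumption}

\begin{example}[Euclidean and Bregman penalties]
For $d_\K=\dist(\cdot,\K)^2$, Assumption~\ref{a4} holds with $\alpha=1$ on every convex body. For $d_\K(x)=\min_{y\in\K}(x-y)^\top Q(x-y)$ with $Q\succ0$, we have $\alpha=1/(\mathbf n^\top Q^{-1}\mathbf n)$, where $\mathbf n$ is the unit normal at the minimizing point. This is Lipschitz if $\partial\K$ is $C^2$.
\end{example}
\begin{example}[Gauge penalty]
Let $d_\K(x)=(\|x\|_\K-1)_+^2$, with $\partial\K$ of class $C^2$ as in \cite{YZY}. Then $\alpha=\big|\nabla\|x\|_\K\big|^2$ is $C^1$ and homogeneous of degree zero, hence Lipschitz on $\K^c$.
\end{example}

After the change of variable $x\mapsto\sqrt m\,x$, we may and do assume that $m=1$. We put
\[
\Lambda=\max\{2,\,p,\,M,\,M_0,\,M_1,\,1/c_1,\,R,\,1/r,\,|\nabla f(0)|\},
\]
omitting $M_1$ when Assumption~\ref{a4} is not in force.

\subsection{Distance Between $\nu^\lambda$ and $\nu$}\label{sec:approx}

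Let $\bar p=p+\osc_\K f$ and $\lambda_0=r\sqrt{c_1}/(4\bar p)$. Note that $\lambda_0\ge\Lambda^{-C}$.

\begin{proposition}\label{prop:approx}
Under Assumptions~\ref{a1}--\ref{a3}, for $\lambda\le\lambda_0$,
\[
\TV(\nu^\lambda,\nu)=\nu^\lambda(\K^c)\le\frac{\lambda}{2\lambda_0},\qquad
\Ws_2(\nu^\lambda,\nu)\le C\,\frac{p+R+R|\nabla f(0)|+MR^2}{r\sqrt{c_1}}\,\lambda .
\]
\end{proposition}

Linear rates in $\TV$ and $\Ws_1$ go back to \cite{BDMP}. For $\Ws_2$ we use a radial map, as \cite{YZY} does, and correct the remaining mismatch by Talagrand's inequality.

\subsection{Randomized Midpoint Method at Low Friction}\label{sec:main}

Put $\theta(t)=1-e^{-t}$ and $\Theta(t)=t-\theta(t)$. Given a Brownian motion $\mathsf B$, the \emph{free motion} from $(x,v)$ is
\[
N_t=\sqrt2\int_0^te^{u-t}\dd \mathsf B_u,\qquad V_t=e^{-t}v+N_t,\qquad X_t=x+\int_0^tV_u\dd u .
\]
One iteration of CRKLMC maps $(x,v)$ to $(x',v')$ as follows.

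\medskip\noindent\textbf{Step 1.} Draw $s$ uniformly in $[0,h]$, and then the Gaussian vector $(X_s,X_h,V_h)$.

\noindent\textbf{Step 2.} With the predictor weight $b(s)=\Theta(s)$, compute
\begin{gather}
y=X_s-b(s)\nabla U^\lambda(x),\qquad g=\nabla U^\lambda(y),\label{eq:pred}\\
x'=X_h-h\,\theta(h-s)\,g,\qquad v'=V_h-h\,e^{s-h}g.\label{eq:step}
\end{gather}
In words, the particle moves freely, except that its velocity receives the kick $-hg$ at time $s$. In the original units, this is the algorithm of \cite[Section 2.4]{YZY} with step $h/m$ and friction $\gamma=m$. Their theorem requires $\gamma\ge5L$.

As in that paper, $x_0$ is the minimizer $x_*$ of $U^\lambda$ and $v_0\sim\mathcal N(0,I_p)$. We write $\nu_n$ for the law of $x_n$. Throughout, $h\le1/3$ and
\[
\ell=p\log(1/h),\qquad P=\Lambda\log(1/h),\qquad n_*=\lceil C_2\,\ell/h\rceil,
\]
where $C_2$ is a universal constant. The following theorem is our main result.

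\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let Assumptions~\ref{a1}--\ref{a3} hold. Set $j=3$ if Assumption~\ref{a4} also holds, and $j=2$ otherwise. Suppose that
\begin{equation}\label{eq:hyp}
\lambda\le\min(\lambda_0,1),\qquad P^{C}h\le\lambda^{1+1/j}.
\end{equation}
Then, for every $n>n_*$, CRKLMC satisfies
\begin{align*}
\Ws_2(\nu_n,\nu^\lambda)+\TV(\nu_n,\nu^\lambda)&\le P^{C}\big((h/\lambda)^j+h\big),\\
\Ws_2(\nu_n,\nu)+\TV(\nu_n,\nu)&\le\Lambda^{C}\lambda .
\end{align*}
\end{theorem}

Take $\lambda=\Lambda^{-C'}\varepsilon$ and $h=\lambda^{1+1/j}(\Lambda\log(1/\lambda))^{-C'}$ with $C'$ large. Since $\Ws_1\le\Ws_2$, we obtain the following.

\begin{corollary}\label{cor:main}
Let $\varepsilon\in(0,1)$. Under Assumptions~\ref{a1}--\ref{a4}, CRKLMC with this tuning is within $\varepsilon$ of $\nu$ in $\Ws_1$, $\Ws_2$ and $\TV$ for all
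\[
n\ge\big(\Lambda\log(e/\varepsilon)\big)^{C}\,\varepsilon^{-4/3}.
\]
Without Assumption~\ref{a4}, the same holds with $\varepsilon^{-3/2}$ in place of $\varepsilon^{-4/3}$.
\end{corollary}

The exponent $4/3$ in \eqref{eq:hyp} cannot be lowered. With larger steps, the scheme creates energy faster than the friction removes it.

\begin{proposition}\label{prop:lb}
Let $f(x)=|x|^2/2$ and $d_\K=\dist(\cdot,\K)^2$, with $\K$ as in Assumption~\ref{a1}. There are universal $c,C>0$ such that, if $\lambda\le1$ and $C\lambda^{4/3}\le h\le c\lambda$, then CRKLMC satisfies $\sup_n\Ws_2(\nu_n,\nu)=\infty$.
\end{proposition}

\subsection{Improved Error Bounds with a Flipped Predictor and Restarts}\label{sec:flip}

The law $\nu^\lambda$ conditioned on $\K$ is exactly $\nu$. As in classical rejection sampling, we can therefore keep $\lambda$ fixed, run the chain for $n$ steps, output $x_n$ if it lies in $\K$, and otherwise start an independent run. The output has law $\nu_n(\cdot\,|\,\K)$.

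Our analysis shows that the density of the iterates is governed by the accuracy of the \emph{time reversal} of the scheme. We therefore define F-CRKLMC by \eqref{eq:pred}--\eqref{eq:step} with the flipped weight
\[
b(s)=\Theta(h-s).
\]
It has the same cost per iteration as CRKLMC.

\begin{theorem}\label{thm:flip}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $\lambda\le\lambda_0$ and $n=n_*+1$. Put $\delta_h=L^2\ell^2h^3$ for F-CRKLMC and $\delta_h=L^{3/2}\ell h^2$ for CRKLMC. If $\delta_h\ell+h\ell^2\le c$, then $\nu_n(\K)\ge1/3$ and
\[
\TV\big(\nu_n(\cdot\,|\,\K),\nu\big)\le C\delta_h,\qquad \Ws_2\big(\nu_n(\cdot\,|\,\K),\nu\big)\le C(\delta_h+Rh^8).
\]
\end{theorem}

At most three runs are needed on average. Choosing $\lambda=\lambda_0$ and $\delta_h\asymp\varepsilon$ gives the next statement.

\begin{corollary}\label{cor:flip}
Under Assumptions~\ref{a1}--\ref{a3}, let $\varepsilon\le\Lambda^{-C}$. F-CRKLMC with restarts outputs a point of $\K$ whose law is within $\varepsilon$ of $\nu$ in $\Ws_1$, $\Ws_2$ and $\TV$. The expected number of iterations is
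\[
\tO\big(p^{5/3}(M+M_0/\lambda_0^2)^{2/3}\,\varepsilon^{-1/3}\big).
\]
For CRKLMC with restarts it is $\tO(\varepsilon^{-1/2})$.
\end{corollary}

\section{Relation to \cite{YZY} and to Unconstrained Analyses}\label{sec:rel}

\subsection{Comparison with \cite{YZY}}

The algorithm and the family of penalties come from \cite{YZY}. Corollary~\ref{cor:main} halves their exponent in $\Ws_1$. In $\Ws_2$ it replaces an exponent that tends to $5$ as $p\to\infty$ by $4/3$. Their constants contain powers of $e^{\osc_\K f}$ and of $(\max(R,1)/\min(r,1))^{p}$, whereas ours are polynomial in $\Lambda$. Their approximation bound applies to nonconvex $f$, and Proposition~\ref{prop:approx} does not.

\subsection{Comparison with \cite{ACZ}, \cite{BR} and \cite{CCLZ}}

Altschuler, Chewi and Zhang \cite{ACZ} analyze a double midpoint scheme at low friction by comparing it with the diffusion. Their bound $\tO(\kappa^{5/6}p^{5/3}\varepsilon^{-2/3})$ becomes $\tO(\varepsilon^{-7/3})$ at $\kappa\asymp\varepsilon^{-2}$. The bound $\tO(\kappa^{5/4}p^{1/4}\varepsilon^{-1/2})$ of \cite{CCLZ} for a deterministic midpoint becomes $\tO(\varepsilon^{-3})$. Bou-Rabee \cite{BR} proves accelerated entropy decay directly for an unadjusted splitting scheme. He assumes a Lipschitz Hessian, whereas $\nabla^2U^\lambda$ jumps across $\partial\K$.

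Third-order weak accuracy of the randomized midpoint method for smooth potentials was argued heuristically in \cite{CLW21}. Without constraints, the Poisson midpoint method attains the rate $\varepsilon^{-1/3}$ in $\Ws_2$ \cite{SN}. A bound in $\Ws_2$ does not pass to conditional laws without loss, which is why we prove Theorem~\ref{thm:flip} through a bound on densities.

Two ideas in our proofs are borrowed. The first is to measure the failure of invariance by the energy error, or ``shadow work'', of an integrator \cite{BO,SCC}. The second is the modified norm of \cite{DMS}, combined with Bochner's identity so that the rate does not depend on $L$; see \cite{CLW,FLL}. The new steps are a pointwise fourth-order bound on the invariance defect, a hypocoercive estimate for the discrete chain under a Lipschitz gradient alone, and a bound on the time that this chain spends in the wall.

\section{Discussion}

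We have not optimized the powers of $\Lambda$. Proposition~\ref{prop:lb} concerns bounds that hold for all large $n$ at friction $\gamma=m$. It is not a lower bound over all tunings. For Bregman penalties on nonsmooth bodies, Theorem~\ref{thm:main} gives only the exponent $3/2$ in general, and we do not know whether $4/3$ holds there. Corollary~\ref{cor:flip} covers that case without loss.

\appendix

\section{Proofs of Section~\ref{sec:approx}}

\noindent\textbf{Additional Notation.} Let $q(x)=(\|x\|_\K-1)_+$. The gauge and $q$ are convex and $1/r$-Lipschitz, and
\begin{equation}\label{eq:q}
r\,q(x)\le\dist(x,\K)\le R\,q(x).
\end{equation}
We use two standard inequalities \cite{BL}. Let $\pi\propto e^{-\Phi}$ on a convex set, with $\Phi$ $1$-strongly convex. Then $\Var_\pi(u)\le\pi(|\nabla u|^2)$, and
\begin{equation}\label{eq:T2}
\Ws_2^2(\pi',\pi)\le2\,{\rm KL}(\pi'\|\pi)\le2\,\|{\rm d}\pi'/{\rm d}\pi-1\|_{L^2(\pi)}^2 .
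\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $Z(a)=\int_{a\K}e^{-f}$. For $x\in\K$ and $t\ge0$, convexity gives $f((1+t)x)\ge f(x)-t\osc_\K f$. Hence
\begin{equation}\label{eq:Z}
Z((1+t)a)\le e^{\bar pt}Z(a)\qquad(0<a\le1).
\end{equation}
Put $\bar\lambda=\lambda/(r\sqrt{c_1})$, so that $\bar p\bar\lambda\le1/4$. The convex sets $\K_u=\{\psi\le u^2/2\}$ satisfy $\K\subset\K_u\subset(1+\bar\lambda u)\K$ by \eqref{eq:q}, and $e^{-\psi}=\int_0^\infty ue^{-u^2/2}\one_{\K_u}\dd u$. Therefore
\[
\frac1{\nu^\lambda(\K)}\le\int_0^\infty ue^{-u^2/2+\bar p\bar\lambda u}\dd u=1+\bar p\bar\lambda\int_0^\infty e^{-u^2/2+\bar p\bar\lambda u}\dd u\le1+2\bar p\bar\lambda .
\]
Since $\nu=\nu^\lambda(\cdot\,|\,\K)$, this proves the first claim. It also shows that $\nu^\lambda$ is a mixture of the laws $\pi_u\propto e^{-f}\one_{\K_u}$, with mixing density at most $ue^{-u^2/2+u/4}$.

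The ratio $a(x)=\|x\|_\K/\|x\|_{\K_u}\in[1,1+\bar\lambda u]$ depends only on the direction of $x$. The map $x\mapsto a(x)x$ sends $\K$ onto $\K_u$ and moves points by at most $R\bar\lambda u$. By polar coordinates, the preimage of $\pi_u$ under this map is $\pi_u'\propto e^w\nu$, where
\[
w=p\log a+f(x)-f(ax),\qquad \|w\|_\infty\le\bar\lambda u\big(p+R|\nabla f(0)|+MR^2(1+u)\big).
\]
We have ${\rm KL}(\pi_u'\|\nu)=\int_0^1t\Var_t(w)\dd t\le\|w\|_\infty^2/2$, where $\Var_t$ refers to the law proportional to $e^{tw}\nu$. So \eqref{eq:T2} gives $\Ws_2(\pi_u,\nu)\le R\bar\lambda u+\|w\|_\infty$. Square this bound and integrate it against the mixing density.
\end{proof}

For $t\le1/(2\bar p)$, \eqref{eq:Z} gives $Z(1+t)-Z(1-t)\le(e^{\bar pt}-e^{-2\bar pt})Z(1)$. Hence, for all $t>0$,
\begin{equation}\label{eq:shell}
\nu^\lambda\big(\big|\|x\|_\K-1\big|\le t\big)\le C\bar p\,t .
\end{equation}

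\section{One Step of the Scheme and Its Time Reversal}\label{app:step}

The proofs of the theorems have three parts. This appendix shows that one step nearly preserves the Gibbs measure. Appendix~\ref{app:mix} deduces mixing at a rate independent of $L$. Appendix~\ref{app:wall} shows that the defects accumulate mainly while the chain is in the wall.

Write $U=U^\lambda-\min U^\lambda$ and $z=(x,v)$, and put
\begin{gather*}
H(z)=U(x)+\tfrac12|v|^2,\qquad \mu=\nu^\lambda\otimes\mathcal N(0,I_p),\qquad \eta=h\sqrt L\ge h,\\
g_0=\nabla U(x),\qquad \bar N=\sup_{t\le h}|N_t|,\qquad a^2=H(z)+\bar N^2 .
\end{gather*}
Then $|x-x_*|+|V_t|\le Ca$ and $|g_0|\le C\sqrt L\,a$. Moreover,
\begin{equation}\label{eq:exp}
\mu(e^{H/2})\le4^p,\qquad \E\, e^{\bar N^2/(16h)}\le4^p .
\end{equation}
The first bound follows by dilating the convex function $H$ by a factor $2$ about its minimizer. The second follows from L\'evy's maximal inequality, since $\bar N\le\sqrt2\sup_{t\le2h}|\widetilde{\mathsf B}_t|$ for a Brownian motion $\widetilde{\mathsf B}$.

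Except in the proof of Proposition~\ref{prop:lb}, we assume
\begin{equation}\label{eq:S}
L^2h^3\ell^3+h\ell^2\le c_0 ,
\end{equation}
where the universal constant $c_0$ is chosen after $C_2$ and all other constants of Appendices~\ref{app:step} and~\ref{app:mix}. We write $o(1)$ for a quantity bounded by a universal function of $c_0$ that vanishes as $c_0\to0$, and $o(t)=o(1)\,t$. By \eqref{eq:S},
\begin{equation}\label{eq:small}
\eta^2\ell=o(\sqrt h),\qquad \sqrt h\,\ell=o(1),\qquad \eta\ell=o(1).
\end{equation}

\subsection{The Work of a Step}

For a step \eqref{eq:step} with any kick $g$, define the \emph{work}
\[
W=U(x')-U(x)+\tfrac12|V_s-hg|^2-\tfrac12|V_s|^2 .
\]
Let $W_+$ and $W_-$ be the work of \eqref{eq:pred}--\eqref{eq:step} with $b(s)=\Theta(s)$ and $b(s)=\Theta(h-s)$, respectively. In both cases,
\begin{equation}\label{eq:size}
\begin{gathered}
|y-x|+|x'-x|\le Cha,\qquad |g-g_0|\le CLha,\qquad h|g|\le C\eta a,\\
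h^{-1}|x'-x-hv|+|v'-v|\le C(\bar N+\eta a).
\end{gathered}
\end{equation}
Let $\E_s$ denote the average over $s$ alone, and $\E_z$ the expectation given the starting point. Define the trapezoidal error
\[
\mathcal R(z)=h^2g_0\cdot\Big(\frac1h\int_0^h\nabla U(x+sv)\dd s-\frac{g_0+\nabla U(x+hv)}2\Big),\qquad |\mathcal R(z)|\le C\eta^3H(z).
\]

\begin{lemma}\label{lem:work}
(i) We have $W_\pm=W_1+W_2+O(\eta^2a\bar N)$, where $W_1=g_0\cdot(\int_0^hN_t\dd t-hN_s)$, and $W_2=O(\eta^2H)$ does not depend on $N$.

(ii) We have
\[
\E_sW_+=\tfrac16h^3|g_0|^2+O(\eta^4a^2),\qquad
\E_sW_-=\tfrac16h^3|g_0|^2+\mathcal R+O(\eta^4a^2+\eta^3a\bar N).
\]

(iii) We have $\E_zW_1^2=(\frac13h^3+O(h^4))|g_0|^2$.
\end{lemma}

\begin{proof}
(i) Let $W_2$ be the work when $N=0$. In that case $U(x')-U(x)$ and $hV_s\cdot g$ both equal $hv\cdot g_0+O(\eta^2H)$, so $W_2=O(\eta^2H)$. Now replace $N$ by $tN$ and differentiate in $t\in[0,1]$. We have $|\dot g|\le Lh\bar N$ and $\dot x'=\int_0^hN-h\theta(h-s)\dot g$. By \eqref{eq:size},
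\[
\dot W=\nabla U(x')\cdot\dot x'-hN_s\cdot g-h(V_s-hg)\cdot\dot g=W_1+O(\eta^2a\bar N).
\]

(ii) Let $Y_s=X_s-b(s)g_0$ and $G_s=\nabla U(Y_s)=g_0+d_s$, so that $|d_s|\le CLha$. The chain rule along $Y$ gives
\[
\E_s[hV_s\cdot G_s]=U(Y_h)-U(Y_0)+\int_0^hb'(s)\,g_0\cdot G_s\dd s .
\]
The vectors $x'-Y_h=b(h)g_0-h\theta(h-s)G_s$ and $Y_0-x=-b(0)g_0$ are $O(h\eta a)$. Expanding $U$ to first order at $Y_h$ and at $x$, we find that, up to $O(\eta^4a^2)$,
\[
\E_sW=G_h\cdot\Big(b(h)g_0-\int_0^h\theta(h-s)G_s\dd s\Big)-b(0)|g_0|^2-\int_0^hb'(s)g_0\cdot G_s\dd s+\frac h2\int_0^h|G_s|^2\dd s .
\]
Substitute $G_s=g_0+d_s$. The terms quadratic in $d$ are $O(\eta^4a^2)$. The terms without $d$ sum to $(h^2/2-\Theta(h))|g_0|^2=h^3|g_0|^2/6+O(\eta^4a^2)$. The linear terms are
\[
g_0\cdot\Big((b(h)-\Theta(h))\,d_h+\int_0^h\big(h-\theta(h-s)-b'(s)\big)\,d_s\dd s\Big).
\]
For $b(s)=\Theta(s)$, the first coefficient vanishes and the second is $O(h^2)$. This expression is then $O(h\eta^3a^2)=O(\eta^4a^2)$. For $b(s)=\Theta(h-s)$, it equals $g_0\cdot(h\int_0^hd_s\dd s-\frac12h^2d_h)+O(\eta^4a^2)$. Since $|Y_s-x-sv|\le Ch(\bar N+\eta a)$, this is $\mathcal R+O(\eta^4a^2+\eta^3a\bar N)$.

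(iii) We have $\int_0^hN-hN_s=\sqrt2\int_0^h(h-t-h\one_{t<s}+O(h^2))\dd\mathsf B_t$, with a deterministic integrand. Each coordinate has variance $\frac23(s^3+(h-s)^3)+O(h^4)$. Average over $s$.
\end{proof}

\begin{lemma}\label{lem:mom}
There is a universal $C_1$ such that the iterates $z_i$ of CRKLMC satisfy, for all $i\ge1$,
\[
\mathbb P(H(z_i)>C_1\ell)\le h^{16},\qquad \E|x_i-x_*|^4\le C\ell^2 .
\]
The law of $z_i$ has Lebesgue density at most $(C/h^2)^p$. The same statements hold for the first iterate of F-CRKLMC.
\end{lemma}

\begin{proof}
Since $\nabla U(x_*)=0$, the two schemes have the same first step. So consider CRKLMC, and translate so that $x_*=0$. Let $\V=p+H+\frac12x\cdot v+\frac14|x|^2$, which satisfies $H/2\le\V-p\le2H$. From \eqref{eq:step},
\[
H(z')-H(z)=W_++\tfrac12(|V_h|^2-|v|^2)+\mathcal M+O(h\eta a^2),
\]
where $\mathcal M=-he^{s-h}g\cdot(V_h-e^{s-h}V_s)$ is centered and is $O(a\bar N)$. By \eqref{eq:size}, the increment of $\frac12x\cdot v+\frac14|x|^2$ is
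\[
\tfrac12x\cdot N_h+\tfrac h2(|v|^2-y\cdot g)+O(ha\bar N+h\eta a^2),
\]
and $y\cdot g\ge U(y)\ge U(x)-C\eta a^2$. Hence $\V(z')\le\V(z)+\xi$, where
\[
\xi=W_++\tfrac12(|V_h|^2-|v|^2)+\mathcal M+\tfrac12x\cdot N_h+\tfrac h2(|v|^2-U(x))+Ch(a\bar N+\eta a^2).
\]
We have $\E_z|V_h|^2-|v|^2=(1-e^{-2h})(p-|v|^2)$. So Lemma~\ref{lem:work} and \eqref{eq:small} give
\[
\E_z\xi\le-h\V/5+Chp,\qquad |\xi|\le C\big((\eta^2+h)\V+\sqrt\V\,\bar N+\bar N^2\big).
\]
Let $k=\lceil16\log(1/h)\rceil$ and $\zeta=\xi/\V$. By \eqref{eq:small}, $k|\zeta|\le1+\bar N^2/(32hp)$. By \eqref{eq:exp} and Jensen's inequality, $\E e^{\bar N^2/(16hp)}\le4$. The Cauchy--Schwarz inequality then gives $\E_z[\zeta^2e^{k|\zeta|}]\le C(\eta^4+h^2+hp/\V)$. Therefore
\[
\E_z\V(z')^k\le\V^k\,\E_ze^{k\zeta}\le(1-kh/6)\V^k+Ck^2hp\,\V^{k-1}.
\]
The numbers $m_i=\E\V(z_i)^k$ thus satisfy $m_{i+1}\le(1-kh/6)m_i+Ck^2hp\,m_i^{1-1/k}$. The right side increases with $m_i$ and has the fixed point $(6Ckp)^k$, which exceeds $m_0$ if $C$ is large. Hence $m_i\le(6Ckp)^k$ for all $i$. Since $kp\le17\ell$, both moment claims follow.

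For the density bound, fix the starting point and $s$. One of the two free motions lasts at least $h/2$, and its Gaussian transition density is at most $(C/h^2)^p$. If it is the second one, we are done. If it is the first one, note that the kick is a volume-preserving shear, and that the second motion multiplies the supremum of a density by at most $e^{ph}$.
\end{proof}

\subsection{Time Reversal}

For a scheme with weight $b$, the \emph{reversed step} $z\mapsto z'$ is \eqref{eq:step} with the implicit kick
\begin{equation}\label{eq:rev}
g=\nabla U(y),\qquad y=X_s-b(h-s)\nabla U(x').
\end{equation}
This is a fixed-point equation for $g$ with Lipschitz constant at most $\eta^4/2$. It has a unique solution, which satisfies \eqref{eq:size}. From now on $z',y,g,W$ refer to the reversed step.

Replacing $\nabla U(x')$ by $g_0$ in \eqref{eq:rev} changes $g$ by $O(L^2h^3a)$, and the gradient of the work in $g$ is $O(ha)$. Hence
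\begin{equation}\label{eq:Wrev}
W=W_-+O(\eta^4a^2)\ \text{ for CRKLMC},\qquad W=W_++O(\eta^4a^2)\ \text{ for F-CRKLMC}.
\end{equation}
Below, $\E$ without a subscript refers to $z\sim\mu$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the corresponding $L^2$ norm and inner product. Let $S(x,v)=(x,-v)$.

\begin{lemma}\label{lem:dual}
There is a weight $\omega=Je^{-W}$, with $|\log J|\le p\eta^4$, that has the following property. If $z_0\sim\mu$ and $z_1$ is the next iterate of the scheme, then
\[
\E F(z_0,z_1)=\E[\omega F(Sz',Sz)]\qquad\text{for all }F\ge0 .
\]
If $y$ and $x'$ are interior points of $\K$, then $|\log J|\le pM^2h^4$.
\end{lemma}

\begin{proof}
Let $\mathfrak m={\rm d}x\otimes\mathcal N(0,I_p)$, so that $\mu\propto e^{-U}\mathfrak m$. Under $\mathfrak m$, the free motion is stationary, and it is reversible up to $S$. This follows from the reversibility and symmetry of the Ornstein--Uhlenbeck process and the translation invariance of ${\rm d}x$.

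Start the scheme from $\mathfrak m$, with kick time $h-s$. Let $(\xi,w)$ and $(\xi,w^+)$ be the states just before and after the kick. By reversibility, $(\xi,w)\sim\mathfrak m$, and $Sz_0$ results from a free motion of duration $h-s$ that starts at $(\xi,-w)$ and has independent noise. For fixed $\xi$ and fixed noise, $x_0$ is $h$-Lipschitz in $w$. So the map
\[
w\mapsto w^+=w-h\nabla U\big(\xi-b(h-s)\nabla U(x_0)\big)
\]
differs from the identity by an $\eta^4/2$-Lipschitz map. If both gradients are evaluated in the interior of $\K$, the local constant is $M^2h^4/2$.

Change variables from $w$ to $w^+$. This makes $(\xi,w^+)\sim\mathfrak m$ and produces the factor $Je^{(|w^+|^2-|w|^2)/2}$. Here $J=|\det(\partial w/\partial w^+)|$, with $J=1$ at points of non-differentiability, so $J$ obeys the stated bounds.

By reversibility again, $z:=Sz_1\sim\mathfrak m$, and $(\xi,-w^+)=(X_s,V_s)$ for a free motion from $z$. Then $-w=V_s-hg$ with $g$ as in \eqref{eq:rev}, and $Sz_0=z'$. Finally, insert the factor $e^{-U(x_0)}=e^{-U(x)}e^{U(x)-U(x')}$ and average over $s$.
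\end{proof}

In particular, if $\rho_i$ denotes the density of $Sz_i$ with respect to $\mu$, then
\begin{equation}\label{eq:dual}
\rho_{i+1}(z)=\E_z[\omega\rho_i(z')],\qquad\text{and}\qquad \E[\omega F(z')]=\mu(F)\ \text{ for all }F\in L^1(\mu).
\end{equation}

\subsection{Truncation and the Invariance Defect}

Put $E=140(C_1+25)\ell$ and $\tau=e^{-E/70}$. Define
\begin{gather*}
G=\{H\le E\},\qquad A=\{z\in G,\ \bar N^2\le hE\},\qquad \T u(z)=\E_z[\omega\one_Au(z')],\\
\Delta=\T1-1,\qquad \delta=h^{-1}\sup_G|\Delta| .
\end{gather*}
By Lemma~\ref{lem:work} and \eqref{eq:Wrev}, $|W|\le C\eta a^2$ everywhere. So \eqref{eq:exp} gives $\E[(1+a)^4\omega^{\pm4}]\le C16^p$, and also $\mathbb P(A^c)\le2\cdot4^pe^{-E/16}$. By the Cauchy--Schwarz inequality,
\[
\E[\one_{A^c}(1+a)^2(\omega^2+\omega^{-2})]\le\tau^2 .
\]
Together with \eqref{eq:dual}, this yields
\begin{equation}\label{eq:bad}
\E\big[\one_{A^c}(1+a)(1+\omega)(|F(z)|+|F(z')|)\big]\le C\tau\|F\|,\qquad
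|\mu(\T u)-\mu(u)|\le\tau^2\|u\|_\infty .
\end{equation}

\begin{lemma}\label{lem:defect}
On $A$ we have $\omega=1+o(\sqrt h)$. On $G$,
\[
|\Delta|\le\begin{cases}C\eta^4\ell^2&\text{for F-CRKLMC},\\ C\eta^4\ell^2+C\eta^3\sqrt h\,\ell+|\mathcal R|&\text{for CRKLMC}.\end{cases}
\]
\end{lemma}

\begin{proof}
On $A$, Lemma~\ref{lem:work}(i) and \eqref{eq:Wrev} give $W=W_1+W_2+O(\eta^2\sqrt h\,\ell)$, with $|W_1|\le C\eta\sqrt h\,\ell$ and $|W_2|\le C\eta^2\ell$. By \eqref{eq:small}, this proves the first claim. Using also $h\le\eta$, it gives
\[
\omega=1-W+\tfrac12W_1^2+W_1W_2+O(\eta^4\ell^2)\qquad\text{on }A .
\]
The event $A$ does not involve $s$ and is invariant under $N\mapsto-N$. Hence $\E_z[\one_AW_1W_2]=0$. For $z\in G$ we have $\mathbb P_z(A^c)\le h^8$, so Lemma~\ref{lem:work}(iii) gives
\[
\tfrac12\E_z[\one_AW_1^2]=\tfrac16h^3|g_0|^2+O(\eta^4\ell).
\]
This cancels the term $\frac16h^3|g_0|^2$ in $\E_z[\one_AW]$, which is computed from Lemma~\ref{lem:work}(ii) and \eqref{eq:Wrev}. The remaining terms are those stated.
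\end{proof}

\section{Convergence to the Surrogate}\label{app:mix}

In this appendix we assume \eqref{eq:S} and
\begin{equation}\label{eq:D}
\delta\ell\le c_0 .
\end{equation}
Then $(1+\delta h)^{n_*}\le2$, so $\|\T^ku\|_\infty\le2\|u\|_\infty$ for $k\le n_*$. Also $n_*\le h^{-2}$.

Let $\Pi$ be the average over $v\sim\mathcal N(0,I_p)$, and let $\A\phi=-\tr\nabla^2\phi+\nabla U\cdot\nabla\phi$. The density of $\nu^\lambda$ is positive and locally Lipschitz, so $\A$ is essentially self-adjoint on $C_c^\infty\subset L^2(\nu^\lambda)$ \cite{Wie}. Its spectral gap is at least $1$. For $\phi\in C_c^\infty$, integration by parts gives Bochner's identity
\begin{equation}\label{eq:boch}
\|\A\phi\|^2=\|\nabla^2\phi\|^2+\|(\nabla^2U)^{1/2}\nabla\phi\|^2\ge\|\nabla^2\phi\|^2+\|\nabla\phi\|^2,
\end{equation}
where $\nabla^2\phi$ carries the Hilbert--Schmidt norm. We write $[F]=\one_A\,(F(z')-F(z))$.

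\begin{lemma}\label{lem:cons}
Let $\chi\in H^1(\nu^\lambda)$, let $\phi$ be in the domain of $\A$, and let $F=v\cdot\nabla\phi(x)$. Then:

(i) $\|[\chi]\|\le Ch\|\nabla\chi\|$.

(ii) $\|[F]-\one_AN_h\cdot\nabla\phi(x)\|\le Ch\|\A\phi\|$, and hence $\|[F]\|\le C\sqrt h\|\A\phi\|$.

(iii) For every bounded function $w$ of $x$,
\[
\big|\E\big[w(x)\big([F]+h\one_A\A\phi(x')\big)\big]\big|\le\big(o(h)\|w\|+C\tau\|w\|_\infty\big)\|\A\phi\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dual} and Lemma~\ref{lem:defect}, $\|\one_A\Psi(z')\|\le2\|\Psi\|$ for all $\Psi$. By density we may therefore take $\chi,\phi\in C_c^\infty$, and we normalize $\|\A\phi\|=1$.

Call $\xi$ a \emph{step point} if it is a convex combination of $x,y,x'$ with deterministic coefficients. For fixed $(v,s,N)$, the map $x\mapsto\xi-x$ is $C\eta^2$-Lipschitz. So $x\mapsto\xi$ is a bijection with Jacobian at least $(1-C\eta^2)^p\ge1/2$. On $A$ we have $|U(\xi)-U(x)|\le C\eta\ell\le1$. Consequently
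\begin{equation}\label{eq:cv}
\|\one_A\Psi(\xi,v)\|\le C\|\Psi\|\qquad\text{for all }\Psi\in L^2(\mu).
\end{equation}
By \eqref{eq:size} and \eqref{eq:small}, on $A$,
\begin{equation}\label{eq:inc}
|v|\le C\sqrt\ell,\qquad |v'-v|=o(\ell^{-1/2}),\qquad |x'-x-hv|=o(h\ell^{-1/2}).
\end{equation}
Let $x^t=x+t(x'-x)$. Part (i) follows from $\chi(x')-\chi(x)=\int_0^1\nabla\chi(x^t)\cdot(x'-x)\dd t$, from \eqref{eq:cv} and \eqref{eq:inc}, and from $\|v\cdot\nabla\chi\|=\|\nabla\chi\|$.

We next claim that, for any step points $\xi,\xi'$,
\begin{equation}\label{eq:force}
\big\|\one_A\big(e^{s-h}g\cdot\nabla\phi(\xi')-\nabla U(\xi)\cdot\nabla\phi(\xi)\big)\big\|\le C\eta\ell=o(1).
\end{equation}
On $A$ we have $|g|\le C\sqrt{L\ell}$. By \eqref{eq:boch} and \eqref{eq:cv}, the values of $\one_A\nabla\phi$ at two step points differ by at most $Ch\sqrt\ell$ in norm. So we may replace $e^{s-h}$ by $1$ and $\xi'$ by $\xi$. With $\xi^t=\xi+t(y-\xi)$, what remains is
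\[
\int_0^1(y-\xi)^\top\nabla^2U(\xi^t)\,\nabla\phi(\xi)\dd t .
\]
The Hessian exists at $\xi^t$ almost surely on $A$, by \eqref{eq:cv}. Replacing $\nabla\phi(\xi)$ by $\nabla\phi(\xi^t)$ costs $C\eta^2\ell$. The new integrand is at most $C\eta\sqrt\ell\,|(\nabla^2U)^{1/2}\nabla\phi|(\xi^t)$ in absolute value. Now \eqref{eq:boch} and \eqref{eq:cv} prove the claim.

(ii) We have
\[
F(z')-F(z)=\big(N_h-\theta(h)v-he^{s-h}g\big)\cdot\nabla\phi(x)+\int_0^1v'^\top\nabla^2\phi(x^t)(x'-x)\dd t .
\]
By \eqref{eq:cv}--\eqref{eq:force}, up to an error of norm $O(h)$ on $A$, this equals
\[
N_h\cdot\nabla\phi(x)+h\int_0^1\big(v^\top\nabla^2\phi\,v-\nabla U\cdot\nabla\phi\big)(x^t)\dd t .
\]
The function in parentheses is $(v^\top\nabla^2\phi\,v-\tr\nabla^2\phi)-\A\phi$. Its squared norm is $2\|\nabla^2\phi\|^2+1\le3$, and \eqref{eq:cv} applies.

(iii) For $z\sim\mu$, the process $V$ is stationary and independent of $(x,s)$. So $V_h\sim\mathcal N(0,I_p)$ is independent of $(x,s,(V_t-e^{t-h}V_h)_{t\le h})$. With these variables fixed, $X_h$ is a constant plus $\theta(h)V_h$, and $g$ is $CLh$-Lipschitz in $V_h$. Thus $\Gamma=\partial x'/\partial V_h$ satisfies $\|\Gamma-hI_p\|_{\rm op}\le Ch(h+\eta^2)=o(h/\sqrt p)$. Gaussian integration by parts gives
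\[
\E[w(x)V_h\cdot\nabla\phi(x')]=\E[w(x)\tr(\nabla^2\phi(x')\Gamma)] .
\]
By \eqref{eq:bad}, we may insert $\one_A$ on both sides at cost $C\tau\|w\|_\infty$. We may then replace $\Gamma$ by $hI_p$ at cost $o(h)\|w\|$. The other part of $F(z')$ is $-he^{s-h}g\cdot\nabla\phi(x')$. By \eqref{eq:force}, we may replace it by $-h\nabla U(x')\cdot\nabla\phi(x')$ at cost $o(h)\|w\|$. Finally $\E[wF(z)]=0$, so $|\E[\one_AwF(z)]|\le C\tau\|w\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:decay}
If $|u|\le B$ and $|\mu(u)|\le\tau B$, then for all $k\le n_*$,
\[
\|\T^ku\|\le Ce^{-ckh}\|u\|+CB\sqrt{\tau/h}.
\]
The constants $c,C$ do not depend on $C_2$.
\end{lemma}

\begin{proof}
By \eqref{eq:bad}, all these iterates are bounded by $2B$ and have mean at most $B\sqrt\tau$ in absolute value. Let $u$ now denote one of them, and put
\[
u^+=\T u,\qquad D=\E\big[(u(z')-u^+(z))^2\big].
\]

\noindent\textbf{Step 1: dissipation.} Expanding the square and using \eqref{eq:dual},
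\[
\E\big[\omega\one_A(u(z')-u^+(z))^2\big]\le\|u\|^2-(1-\delta h)\|u^+\|^2 .
\]
Since $\omega\ge1/2$ on $A$, it follows that
\begin{equation}\label{eq:diss}
\|u^+\|^2\le(1+2\delta h)\|u\|^2-D/2+C\tau B^2 .
\end{equation}

\noindent\textbf{Step 2: the dissipation controls the dependence on $v$.} Let $t=h/2$. On the event $s\ge t$, the point $z'$ is a function of $s$ and of the free motion after time $t$, because \eqref{eq:rev} does not involve $x$. By the Markov property and Jensen's inequality, there is a function $\Psi$ with
\[
D\ge\tfrac12\,\E\big[(\Psi(X_t,V_t)-u^+(x,v))^2\big].
\]
Fix $x$. Then $(v,X_t,V_t)$ is Gaussian, and the covariance of $v$ given $(X_t,V_t)$ is $\varsigma^2I_p$. By reversibility of $V$, the number $\varsigma^2$ is the variance of a coordinate of $N_t$ given $\int_0^tN$:
\[
\varsigma^2=2\int_0^te^{-2t'}\dd t'-2\,\frac{\big(\int_0^te^{-t'}\theta(t')\dd t'\big)^2}{\int_0^t\theta(t')^2\dd t'}=\frac t2+O(t^2).
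\]
By the Hermite expansion, conditioning on $(X_t,V_t)$ multiplies the variance of any function of $v$ by at most $1-\varsigma^2$. Therefore
\begin{equation}\label{eq:micro}
\|(I-\Pi)u^+\|^2\le CD/h .
\end{equation}

\noindent\textbf{Step 3: the corrector.} Following \cite{DMS,FLL}, let $\mathcal Bu=v\cdot\nabla(1+\A)^{-1}\Pi u$. This operator has norm at most $1$. Put $\phi=(1+\A)^{-1}\Pi u$, $F=\mathcal Bu$ and $\chi=\mathcal B^*u^+$. Then $\|\A\phi\|\le\|u\|$ and
\[
\langle u^+,\mathcal Bu^+\rangle-\langle u,\mathcal Bu\rangle=\langle u^+-u,F\rangle+\langle u^+-u,\chi\rangle .
\]
Write $\approx$ for equality up to $C\sqrt{hD}\,\|u\|+o(h)\|u\|^2+C\tau B^2$. By \eqref{eq:dual} and \eqref{eq:bad},
\[
\langle u^+-u,\Psi\rangle\approx-\E\big[\omega u(z')[\Psi]\big]\qquad\text{for }\Psi\in\{F,\chi\}.
\]

The function $\chi$ depends only on $x$. It satisfies $\langle\chi,\zeta\rangle+\langle\nabla\chi,\nabla\zeta\rangle=\langle u^+,v\cdot\nabla\zeta\rangle$ for all $\zeta\in H^1(\nu^\lambda)$. Taking $\zeta=\chi$ gives $\|\nabla\chi\|\le\|(I-\Pi)u^+\|$. By Lemma~\ref{lem:cons}(i) and \eqref{eq:micro}, $\langle u^+-u,\chi\rangle\approx0$.

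For the other term, let $w=\Pi u^+$. Then
\begin{align*}
\E\big[\omega u(z')[F]\big]&\approx\E\big[u^+(z)[F]\big]&&\text{as }\omega=1+o(\sqrt h)\text{ on $A$ and }\|[F]\|\le C\sqrt h\|u\|,\\
&\approx\E\big[w(x)[F]\big]&&\text{by Lemma~\ref{lem:cons}(ii), }\E_z[\one_AN_h]=0\text{ and \eqref{eq:micro}},\\
&\approx-h\,\E\big[\one_Aw(x)\A\phi(x')\big]&&\text{by Lemma~\ref{lem:cons}(iii)},\\
&\approx-h\,\E\big[\one_A\omega u(z')\A\phi(x')\big]&&\text{as }\|w(x)-u(z')\|\le C\sqrt{D/h},\\
&\approx-h\langle u,\A\phi\rangle&&\text{by \eqref{eq:bad} and \eqref{eq:dual}.}
\end{align*}
The spectral gap gives $\langle u,\A\phi\rangle\ge\frac12(\|\Pi u\|^2-\mu(u)^2)$. Altogether,
\begin{equation}\label{eq:macro}
\langle u^+,\mathcal Bu^+\rangle-\langle u,\mathcal Bu\rangle\ge\tfrac h2\|\Pi u\|^2-C\sqrt{hD}\,\|u\|-o(h)\|u\|^2-C\tau B^2 .
\end{equation}

\noindent\textbf{Step 4: conclusion.} For a small universal $\varrho>0$, set
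\[
\mathcal E(u)=\|u\|^2-\varrho\langle u,\mathcal Bu\rangle+\tfrac{\varrho h}2\|(I-\Pi)u\|^2 .
\]
It lies between $\frac12\|u\|^2$ and $2\|u\|^2$. By \eqref{eq:diss}--\eqref{eq:macro},
\[
\mathcal E(u^+)-\mathcal E(u)\le-\big(\tfrac12-C\varrho\big)D-\big(\tfrac\varrho2-o(1)\big)h\|u\|^2+C\varrho\sqrt{hD}\,\|u\|+C\tau B^2 .
\]
Use $C\sqrt{hD}\,\|u\|\le h\|u\|^2/8+2C^2D$, and take first $\varrho$ and then $c_0$ small. We obtain $\mathcal E(u^+)\le(1-\varrho h/8)\,\mathcal E(u)+C\tau B^2$. Iterating this inequality proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $\beta=\|\T^{n_*}1-1\|$. Then $\beta\le C\delta+h^{16}$. Let $n>n_*$ for CRKLMC, or $n=n_*+1$ for F-CRKLMC. Then there are probability measures $\hat\nu,\check\nu$ and a number $t\in[0,2h^{16}]$ such that
\[
\nu_n=(1-t)\hat\nu+t\check\nu,\qquad \|{\rm d}\hat\nu/{\rm d}\nu^\lambda-1\|\le2\beta+8h^{16}.
\]
\end{lemma}

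\begin{proof}
We have $\T^{n_*}1-1=\sum_{k<n_*}\T^k\Delta$. Here $|\Delta|\le1$, $\|\Delta\|\le\delta h+\tau$ and $|\mu(\Delta)|\le\tau^2$. So Lemma~\ref{lem:decay} gives the first claim.

Let $\rho=\rho_{n-n_*}\one_{\{H\le C_1\ell\}}$. By Lemma~\ref{lem:mom} and $\int e^{-H}\le(2\pi)^p$,
\[
\mu(\rho)\ge1-h^{16},\qquad \rho\le B:=e^{(C_1+3)\ell}.
\]
The choice of $E$ gives $B\sqrt\tau\le h^{22}$. Fix $C_2$ so large that $Be^{-cn_*h}\le h^{17}$, with $c$ from Lemma~\ref{lem:decay}. That lemma, applied to $\rho-\mu(\rho)$, gives $\|\T^{n_*}\rho-1\|\le\beta+2h^{16}$. By \eqref{eq:dual}, $\rho_n\ge\T^{n_*}\rho$. By \eqref{eq:bad}, $1-t:=\mu(\T^{n_*}\rho)\ge1-2h^{16}$. Let $\hat\nu$ have density $\Pi\T^{n_*}\rho/(1-t)$ with respect to $\nu^\lambda$.
\end{proof}

\section{Proofs of Sections~\ref{sec:main} and~\ref{sec:flip}}\label{app:wall}

\subsection{Proof of Theorem~\ref{thm:main}}

We write $\ls$ and $O_\star$ for bounds up to a factor $P^{C'}$, where $C'$ is universal and does not depend on the exponent $C$ in \eqref{eq:hyp}. That exponent is chosen last. Then \eqref{eq:S} holds, $h^{3/2}\le\lambda^2$, and $\eta\ls h/\lambda$ is smaller than any prescribed power of $1/P$.

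We have $|x_*|\le|\nabla f(0)|$ and $\psi(x)\le U(x)+|\nabla f(0)||x|$. Hence, for $z\in G$ and for every $\xi$ within $O(h\sqrt\ell)$ of $x$,
\begin{equation}\label{eq:loc}
|v|+|\xi|+|\nabla f(\xi)|+\psi(\xi)\ls1,\qquad q(\xi)\ls\lambda,\qquad |\nabla\psi(\xi)|\ls q(\xi)/\lambda^2 .
\end{equation}
The last two bounds use \eqref{eq:q} and Assumption~\ref{a3}.

\begin{lemma}\label{lem:eik}
For CRKLMC, $\delta\ls h^2/\lambda^3$. Under Assumption~\ref{a4}, $\delta\ls h^3/\lambda^4+h^2/\lambda^2$. In particular, \eqref{eq:hyp} implies \eqref{eq:D}.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:defect} and $|\mathcal R|\le C\eta^3H$. Under Assumption~\ref{a4}, smoothness of $d_\K$ forces $0\le\alpha\le M_0$. Extend $\alpha$ to $\R^p$ with the same bounds and the same Lipschitz constant. Then
\[
\tfrac12|\nabla U|^2=\alpha\psi/\lambda^2+\big(\nabla\psi\cdot\nabla f+\tfrac12|\nabla f|^2\big).
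\]
Let $z\in G$ and $s\le h$. By \eqref{eq:loc}, the term in parentheses varies by $O_\star(h/\lambda^2)$ along $x+sv$, and
\[
(\alpha\psi)(x+sv)=\alpha(x)\big(\psi(x)+sv\cdot\nabla\psi(x)\big)+O_\star(h+h^2/\lambda^2).
\]
Also $g_0\cdot\nabla U(x+sv)=\frac12|g_0|^2+\frac12|\nabla U(x+sv)|^2+O_\star(h^2/\lambda^4)$. So this function of $s$ is affine up to $O_\star(h^2/\lambda^4+h/\lambda^2)$. The trapezoidal rule is exact on affine functions, hence $|\mathcal R|\ls h^4/\lambda^4+h^3/\lambda^2$. Conclude by Lemma~\ref{lem:defect} and $\eta^3\sqrt h\le\eta^4+h\eta^2$.
\end{proof}

The next lemma gains a factor $\lambda$ over the bound on $\beta$ in Lemma~\ref{lem:dec}.

\begin{lemma}\label{lem:wall}
We have $\beta\ls\delta\lambda+h$.
\end{lemma}

\begin{proof}
Let $\mathcal G=h\sum_{k<n_*}\T^k$, so that $\beta=\|\mathcal G\Delta\|/h$. This positive operator has norm at most $2n_*h\ls1$ on $L^1(\mu)$ and on $L^\infty$. Define the depth of a step by
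\[
\sigma(z)=\max\{\|x\|_\K,\|x+hv\|_\K\}-1 .
\]

\noindent\textbf{Step 1: interior steps.} We show that there is $t_0$, with $\lambda^2\le t_0\ls\lambda^2$, such that $|\Delta|\ls h^2$ on $G\cap\{\sigma<-t_0\}$.

Consider the reversed step with $f$ in place of $U$. On $A$, its vector $g$ is $O_\star(1)$. So its points $y,x'$ lie within $O_\star(h^{3/2})=O_\star(\lambda^2)$ of the segment $[x,x+hv]$. For a suitable $t_0$ they are interior points of $\K$. By uniqueness in \eqref{eq:rev}, this step is then also the reversed step for $U$. Taylor's formula for $f$ gives $W=W_1+O_\star(h^2)$, with $W_1=O_\star(h^{3/2})$. Lemma~\ref{lem:dual} gives $J=1+O_\star(h^4)$. The claim follows because $\E_z[\one_AW_1]=0$ and $\mathbb P_z(A^c)\le h^8$.

\smallskip\noindent\textbf{Step 2: shallow steps are rare.} The shear $(x,v)\mapsto(x+hv,v)$ preserves volume and changes $H$ by at most $1$ on $G$. So \eqref{eq:shell} gives
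\begin{equation}\label{eq:rare}
\mu(G\cap\{|\sigma|\le t\})\ls t\qquad(t>0).
\end{equation}

\noindent\textbf{Step 3: deep steps take little time.} We claim that
\begin{equation}\label{eq:occ}
\|\mathcal G(\sigma_+\one_G)\|_\infty\ls\lambda^2 .
\end{equation}
Consider the Markov chain that makes reversed steps from $z\in G$, with the law of $(s,N)$ tilted by $\omega\one_A/\T1(z)$. In this step, $z_k=(x_k,v_k)$ denotes this chain, $s_k$ and $y_k$ belong to its transition from $z_k$ to $z_{k+1}$, and $\hat\E_z$ is its expectation. Let $\zeta$ be the minimum of $n_*$ and its exit time from $G$. Since $(1+\delta h)^{n_*}\le2$,
\[
\mathcal G(\sigma_+\one_G)(z)\le2h\,\hat\E_z\sum_{k<\zeta}\sigma_+(z_k).
\]
The left side vanishes for $z\notin G$.

By \eqref{eq:size} and \eqref{eq:loc}, on $A$ we have the discrete virial identity
\[
x'\cdot v'-x\cdot v=x\cdot N_h-h\,y\cdot\nabla\psi(y)+O_\star(h).
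\]
Lemma~\ref{lem:defect} gives $|\hat\E_zN_h|=|\E_z[(\omega-1)\one_AN_h]|/\T1(z)\ls h$. If $q(y)>0$, convexity of $\psi$ between $y$ and $y/\|y\|_\K$ gives $y\cdot\nabla\psi(y)\ge\psi(y)/q(y)$. So $y\cdot\nabla\psi(y)\ge c_1r^2q(y)/(2\lambda^2)$ for every $y$. Sum the identity over $k<\zeta$, and use $|x_k\cdot v_k|\ls1$ for $k\le\zeta$. This gives
\begin{equation}\label{eq:vir}
h\,\hat\E_z\sum_{k<\zeta}q(y_k)\ls\lambda^2 .
\end{equation}

It remains to pass from $q(y_k)$ to $\sigma_+(z_k)$. The motion between two kicks is free. So \eqref{eq:rev} and \eqref{eq:loc} give, for $1\le k<\zeta$,
\begin{align*}
y_{k-1}&=x_k-(h-s_{k-1})v_k+O_\star\big(h^{3/2}+\eta^2q(x_k)\big),\\
y_k&=x_k+s_kv_k+O_\star\big(h^{3/2}+\eta^2q(x_{k+1})\big).
\end{align*}
The point $x_k$ lies on the segment joining the two main terms. As $q$ is convex and Lipschitz,
\[
q(x_k)\le q(y_{k-1})+q(y_k)+O_\star\big(h^{3/2}+\eta^2q(x_k)+\eta^2q(x_{k+1})\big).
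\]
Sum over $k$, add $q(x_0)+q(x_\zeta)\ls\lambda$, and absorb the terms containing $\eta^2$. We obtain
\[
h\sum_{k\le\zeta}q(x_k)\le4h\sum_{k<\zeta}q(y_k)+O_\star(h^{3/2}+h\lambda).
\]
Finally, $|x_k+hv_k-x_{k+1}|\ls h^{3/2}+\eta^2q(y_k)$, so
\[
\sigma_+(z_k)\le q(x_k)+q(x_{k+1})+q(y_k)+O_\star(h^{3/2}).
\]
Together with \eqref{eq:vir} and $h^{3/2}+h\lambda\le2\lambda^2$, this proves \eqref{eq:occ}.

\smallskip\noindent\textbf{Step 4: interpolation.} Let $G_0=G\cap\{|\sigma|\le t_0\}$, and $G_i=G\cap\{2^{i-1}t_0<\sigma\le2^it_0\}$ for $i\ge1$. By \eqref{eq:loc} and $\log(1/\lambda)\le P$, only $O_\star(1)$ of these sets are nonempty. By \eqref{eq:rare}, $\|\mathcal G\one_{G_i}\|_{L^1}\ls2^i\lambda^2$. Moreover $\|\mathcal G\one_{G_i}\|_\infty\ls2^{-i}$, trivially for $i=0$ and by \eqref{eq:occ} for $i\ge1$. Hence $\|\mathcal G\one_{G_i}\|\ls\lambda$. In the same way, $\|\mathcal G\one_{G^c}\|\ls\tau$. By Step 1,
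\[
|\Delta|\le\one_{G^c}+O_\star(h^2)+\delta h\sum_i\one_{G_i}.
\]
Apply $\mathcal G/h$ and take norms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:eik} and~\ref{lem:wall} give $\beta\ls(h/\lambda)^j+h$. Take the decomposition of Lemma~\ref{lem:dec}. It gives $\TV(\nu_n,\nu^\lambda)\le C(\beta+h^{16})$. By Lemma~\ref{lem:mom},
\[
t\,\check\nu(|x-x_*|^2)\le\sqrt t\;\nu_n(|x-x_*|^4)^{1/2}\le Ch^8\ell .
\]
Also $\nu^\lambda(|x-x_*|^2)\le Cp$ by \eqref{eq:exp}. Convexity of $\Ws_2^2$ and \eqref{eq:T2} now give
\[
\Ws_2^2(\nu_n,\nu^\lambda)\le\Ws_2^2(\hat\nu,\nu^\lambda)+t\,\Ws_2^2(\check\nu,\nu^\lambda)\le C(\beta^2+h^8\ell).
\]
This proves the first bound. By \eqref{eq:hyp}, its right side is at most $2\lambda$. The second bound then follows from Proposition~\ref{prop:approx}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lb}}

Here $L=1+\lambda^{-2}$, and $\nabla U(x)-Lx$ is bounded. The hypotheses make $\eta$ and $h/\eta^4$ as small as we wish. Write $\xi=\sqrt L\,x$, $w=(\xi,v)$ and $u=s/h$. The scheme reads
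\[
w_{n+1}=\mathsf A(u_n)w_n+e_n,
\]
where the conditional second moment of $e_n$ given the past is bounded by a constant. We have $\mathsf A(u)=\mathsf A_0(u)+O(h)$, where $(\xi',v')=\mathsf A_0(u)w$ is given by
\begin{align*}
\xi'&=\big(1-(1-u)\eta^2+\tfrac12u^2(1-u)\eta^4\big)\xi+\big(\eta-u(1-u)\eta^3\big)v,\\
v'&=-\big(\eta-\tfrac12u^2\eta^3\big)\xi+(1-u\eta^2)v .
\end{align*}
Averaging over $u\in[0,1]$ gives
\begin{align*}
\E_u\big(|\xi'|^2+|v'|^2\big)&=|w|^2+\tfrac1{12}\eta^4|\xi|^2+O(\eta^5|w|^2),\\
\E_u[\xi'\cdot v']&=\xi\cdot v+\eta(|v|^2-|\xi|^2)+O(\eta^2|w|^2).
\end{align*}
So the positive definite form $\mathcal Q(w)=|w|^2+\frac1{24}\eta^3\xi\cdot v$ satisfies
\[
\E_u\mathcal Q(\mathsf A(u)w)=\mathcal Q(w)+\big(\tfrac1{24}\eta^4+O(\eta^5+h)\big)|w|^2\ge(1+\eta^4/100)^2\mathcal Q(w).
\]
Let $r_n=\E[\mathcal Q(w_n)\,|\,w_0]^{1/2}$. By Minkowski's inequality, $r_{n+1}\ge(1+\eta^4/100)r_n-C_*$ for a finite constant $C_*$. Hence $r_n\to\infty$ when $|v_0|$ is large, which has positive probability. By Fatou's lemma, $\E|w_n|^2\to\infty$.

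The coefficient of $v_n$ in $\xi_{n+1}$ is at least $\eta/2$. So bounded second moments of the positions would imply bounded second moments of the velocities. Therefore $\sup_n\E|x_n|^2=\infty$. Since $\nu$ has compact support, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:flip}}

For small $c$, the hypothesis implies \eqref{eq:S}. For CRKLMC this uses $L^2h^3\ell^3\le(\delta_h\ell)^{3/2}$. Lemma~\ref{lem:defect}, with $|\mathcal R|\le C\eta^3H$ and $\eta\ell\le1$, gives $\delta\le C\delta_h$ for both schemes. So \eqref{eq:D} holds as well.

By Lemma~\ref{lem:dec}, $\nu_n=(1-t)\hat\nu+t\check\nu$, where $\hat\rho={\rm d}\hat\nu/{\rm d}\nu^\lambda$ satisfies $\|\hat\rho-1\|\le C\delta_h$. Proposition~\ref{prop:approx} gives $\nu^\lambda(\K)\ge1/2$. Hence $\nu_n(\K)\ge1/3$ and $\|\hat\rho-1\|_{L^2(\nu)}\le C\delta_h$.

The law $\hat\nu(\cdot\,|\,\K)$ has density $\hat\rho/\nu(\hat\rho)$ with respect to $\nu$, and this density is within $C\delta_h$ of $1$ in $L^2(\nu)$. So this law is within $C\delta_h$ of $\nu$ in $\TV$, and also in $\Ws_2$ by \eqref{eq:T2}. Finally, $\nu_n(\cdot\,|\,\K)$ is a mixture of $\hat\nu(\cdot\,|\,\K)$ and another law on $\K$, whose weight is at most $3t\le6h^{16}$. This adds at most $6h^{16}$ in $\TV$ and $CRh^8$ in $\Ws_2$.\qed

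\end{document}
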